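# Penalisation can fail to be exact on open sets of data in support vector machine hyperparameter tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Mathematical Program with Complementarity Constraints (MPCC) that tunes both hyperparameters of a Gaussian-kernel Support Vector Machine (SVM) by $K$-fold cross-validation. Ward, Zemkoho and Ahipaşaoğlu observed that partial penalisation reaches feasibility in this model with a moderate penalty parameter $\pi$, and asked why. We study this question at *regular* points, where the hyperparameters are positive, the inputs are distinct and every classifier has a free support vector. For every $K\ge3$, every input dimension and all sufficiently large equal fold sizes, we construct an open set of data on which a regular strict local minimiser is not S-stationary. Near it, every KKT point of the penalised problem with large $\pi$ violates complementarity by at least a constant times $1/\pi$. This matches an upper bound that we prove for all regular limits. On a second open set, local minimisers of both the penalised and the Scholtes-relaxed problems converge to a point with a feasible descent direction. In contrast, for almost all data, local minimisers of the penalised problem with large $\pi$ are feasible near any regular point, provided that $K=2$ or that each fold contains an example violating the margins of all $K$ classifiers.

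**Keywords:** Complementarity constraints, Hyperparameter optimisation, Exact penalisation, Relaxation, Support vector machines

## 1 Introduction

Selecting the hyperparameters of an SVM by cross-validation is a bilevel problem. Replacing the training problems by their Karush–Kuhn–Tucker (KKT) conditions turns it into an MPCC [6, 8, 9]. Two standard solution methods are partial penalisation [7, 11] and Scholtes relaxation [13].

Ward, Zemkoho and Ahipaşaoğlu [16] proved that feasible limits of both methods are C-stationary under a constraint qualification called MPCC-MFCQ-C, and verified it at all regular points of the Gaussian-kernel model. They obtain S-stationarity under an additional decay assumption on the iterates. In their experiments, penalisation became feasible before its parameter grew very large. In [16, Section 5.2], they ask which structure of the model accounts for this.

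The general theory suggests an answer. The MPCC linear independence constraint qualification (MPCC-LICQ) holds for generic constraint functions [14], and under it local minimisers are S-stationary [12]. The classical examples of minimisers that are not S-stationary [12] therefore disappear under perturbation. One might thus expect finite termination and S-stationarity for almost every data set.

Our main result, Theorem 4.1, shows that this expectation is false for every $K\geq 3$, including the value $K=3$ used in [16]. The reason is that training sets overlap. Two of them can produce the same classifier, and a single equation then makes an example degenerate both for the training of one and for the validation of the other. Two hyperparameters suffice to solve two such equations, so the resulting configuration survives all small changes of the data. It can be a strict local minimiser at which no penalty parameter is exact. It can also be a point that is not locally optimal but is a limit of local minimisers of both methods.

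We complement this with two positive results. First, limits of penalisation are always feasible for this model, which removes an assumption of [16], and the violation is $O(1/\pi)$ at regular limits; cf. Proposition 3.2. Our examples show that this rate is optimal. Secondly, for almost all inputs in any dimension, the MPCC-LICQ does hold at a regular point if $K=2$, or if each fold contains an example that violates all $K$ margins; cf. Theorem 3.4. This gives the explanation requested in [16] under these conditions. It does not follow from [14], because only the inputs may be perturbed.

Section 2 introduces the model and its degeneracies. Section 3 proves the positive results, and Section 4 constructs the counterexamples.

## 2 Preliminaries on the tuning model

### 2.1 Modelling hyperparameter tuning

Let $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, be the data. Partition the indices into nonempty folds $V_1,\dots,V_K$, with $K\ge2$. Experiment $k$ is validated on $V_k$ and trained on its complement $T_k$. Its classifier and margin residuals are
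$$\psi^k(x):=u^k+\sum_{j\in T_k}\alpha_j^ky_je^{-\gamma\|x-x_j\|^2},\qquad r_i^k:=y_i\psi^k(x_i)-1 .$$
The model of [16] is
$$
\begin{aligned}
\text{minimise}\quad& f(z):=\sum_{k=1}^K\frac1{K|V_k|}\sum_{i\in V_k}\zeta_i\\
\text{subject to}\quad& C\ge0,\quad\gamma\ge0,\quad\text{and for }k=1,\dots,K:\\
&\zeta_i\ge0,\quad \zeta_i+r_i^k\ge0&&(i\in V_k),\\
&0\le\alpha_i^k\perp v_i^k\ge0,\quad 0\le C-\alpha_i^k\perp\bar v_i^k\ge0&&(i\in T_k),\\
&r_i^k=v_i^k-\bar v_i^k&&(i\in T_k),\\
&\textstyle\sum_{i\in T_k}y_i\alpha_i^k=0 .
\end{aligned}\tag{$\mathcal M$}
$$
Here $z$ collects the hyperparameters $p=(C,\gamma)$, the slacks $\zeta$ and the *training variables* $(\alpha,v,\bar v,u)$. We write $t^\pm:=\max(\pm t,0)$.

The kernel matrix is $\Phi(\gamma)_{ij}:=e^{-\gamma\|x_i-x_j\|^2}$, and $Q^k:=(y_iy_j\Phi_{ij})_{i,j\in T_k}$. These matrices are positive semidefinite, and positive definite if $\gamma>0$ and the inputs are distinct.

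An index $i\in T_k$ is *free* in experiment $k$ if $0<\alpha_i^k<C$. A feasible point is *regular* if $C,\gamma>0$, the inputs are distinct and every experiment has a free index. The MPCC-MFCQ-C holds at regular points [16, Proposition 4.2].

### 2.2 Solution methods and stationarity

Write the complementarity pairs as $(G_i,H_i)$, and call a pair *biactive* if both members vanish. Let $\mathcal F$ be the set obtained from $(\mathcal M)$ by dropping the conditions $G_iH_i=0$, and put
$$\Delta(z):=\sum_iG_i(z)H_i(z),\qquad \rho(z):=\max_i\min(G_i(z),H_i(z)).$$
The penalised problem $(\mathcal P_\pi)$ minimises $f+\pi\Delta$ over $\mathcal F$. The relaxed problem $(\mathcal R_\tau)$ minimises $f$ over $\mathcal F$ subject to $G_iH_i\le\tau$ for all $i$. The algorithms of [16] stop when $\rho$ falls below a tolerance. As there, an *$\epsilon$-KKT point* satisfies all KKT conditions exactly, except that the gradient of the Lagrangian may have norm up to $\epsilon$.

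The *MPCC-LICQ* requires linear independence of the gradients of the equalities, the active inequalities and the vanishing $G_i$ and $H_i$. A feasible point is *S-stationary* if it is a KKT point of $f$ on $\mathcal F$ with the vanishing member of each non-biactive pair held at zero. Equivalently, it is a KKT point of $(\mathcal P_\pi)$ for some $\pi$, and then for all larger $\pi$, since the multipliers of the two problems differ by $\pi H_i$ and $\pi G_i$; cf. [11].

### 2.3 Ties

Fix a regular point, and let $F_k$ be the free set of experiment $k$. A *tie* is a pair $(k,i)$ with $i\notin F_k$ and $r_i^k=0$. It corresponds to a biactive pair if $i\in T_k$, and to a kink of the validation loss if $i\in V_k$.

For any positive definite $\Phi$ and any $C$, define $\beta^k\in\mathbb R^n$ and $u^k$ as follows. Put $\beta_i^k=y_iC$ at the indices where $\alpha_i^k$ is at its upper bound at the fixed point, and $\beta_i^k=0$ at the other indices outside $F_k$. Determine the remaining unknowns from
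$$(\Phi\beta^k)_i+u^k=y_i\quad(i\in F_k),\qquad \mathbf 1^\top\beta^k=0. \tag{2.1}$$
This system is nonsingular because $F_k\neq\emptyset$. At the fixed point, it gives $\beta_i^k=y_i\alpha_i^k$. The *tie functions*
$$e_i^k(\Phi,C):=(\Phi\beta^k)_i+u^k-y_i$$
are rational, and become functions of $p$ when $\Phi=\Phi(\gamma)$.

For $i\notin F_k$, let $\omega^{k,i}$ be the unique vector supported on $F_k\cup\{i\}$ such that $\omega_i^{k,i}=1$, its entries sum to zero and $\Phi\omega^{k,i}$ is constant on $F_k$. Part (ii) below is the familiar update formula of incremental SVM training [5].

**Lemma 2.1.** *At a regular point, the following statements hold.*

1. *(i) For fixed $C$, we have $\mathrm de_i^k=(\omega^{k,i})^\top(\mathrm d\Phi)\beta^k$.*
2. *(ii) Let $i,j\notin F_k$. Adding $\sigma$ to $\beta_j^k$ and solving (2.1) again increases $(\Phi\beta^k)_i+u^k$ by $\sigma(\omega^{k,i})^\top\Phi\omega^{k,j}$.*
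3. *(iii) If the gradients $\nabla_pe_i^k$ of all ties are linearly independent, then the MPCC-LICQ holds.*

*Proof.* Keep $\omega=\omega^{k,i}$ fixed. Whenever (2.1) holds, we have $(\Phi\beta^k)_i+u^k-y_i=\omega^\top(\Phi\beta^k-y)$. In (i), the variation $\mathrm d\beta^k$ is supported on $F_k$ and has zero sum, so $\omega^\top\Phi\,\mathrm d\beta^k=0$. In (ii), the vector $\beta^k$ changes by $\sigma\omega^{k,j}$. This proves both formulas.

For (iii), set aside one constraint for each tie: $v_i^k$ if $\alpha_i^k=0$, $\bar v_i^k$ if $\alpha_i^k=C$, and $\zeta_i+r_i^k$ if $i\in V_k$ and this constraint is active. By (2.1), the remaining active training constraints have a nonsingular Jacobian in the training variables. Each $\zeta_i$ occurs in at most one remaining active constraint. Hence the remaining active constraints have independent gradients, and define a manifold on which $p$ is part of a coordinate system. On this manifold, the constraints set aside equal $\pm e_i^k(p)$. ∎

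## 3 Theoretical properties of penalisation

### 3.1 Feasibility

We associate with each $z\in\mathcal F$ a feasible point $\hat z$ of $(\mathcal M)$ with the same hyperparameters. Solve the dual SVM problems, and put $\hat v=\hat r^+$, $\hat{\bar v}=\hat r^-$ and $\hat\zeta_i=\max(\zeta_i,-\hat r_i^k)$. The optimality conditions only compare $\hat u^k$ with numbers of modulus at most $1+nC$, so we can take $|\hat u^k|\le1+nC$.

The next lemma is a square-root error bound of the kind standard for monotone complementarity problems; cf. [10].

**Lemma 3.1.** *Let $z^*$ be regular. For $z\in\mathcal F$ with $p\to p^*$ and $\Delta(z)\to0$, we have $\|z-\hat z\|=O(\sqrt{\Delta(z)})$, and the training variables of $z$ tend to those of $z^*$.*

*Proof.* The equality constraints and the signs of $G$ and $H$ give
$$\sum_k(\alpha^k-\hat\alpha^k)^\top Q^k(\alpha^k-\hat\alpha^k)=(G(z)-G(\hat z))^\top(H(z)-H(\hat z))\le\Delta(z).$$
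Thus $\alpha-\hat\alpha=O(\sqrt\Delta)$. In particular, the training constraints at $p^*$ determine $\alpha$. The free indices then determine $u$, and hence $v$ and $\bar v$. The training variables of $\hat z$ are bounded, so they converge to this unique solution.

If $i$ is free at $z^*$, then $\alpha_i^k$ and $\hat\alpha_i^k$ stay away from $0$ and $C$. Hence $\hat r_i^k=0$ and $|r_i^k|\le v_i^k+\bar v_i^k=O(\Delta)$. It follows that $u-\hat u$, $r-\hat r$ and $\zeta-\hat\zeta$ are $O(\sqrt\Delta)$. Finally, $\min(v_i^k,\bar v_i^k)\le\Delta/C$ gives the same estimate for $v$ and $\bar v$. ∎

**Proposition 3.2.** *Let $z^t$ be $\epsilon^t$-KKT points of $(\mathcal P_{\pi^t})$, where $\pi^t\to\infty$ and $\epsilon^t$ is bounded. If $z^t\to z^*$, then $z^*$ is feasible for $(\mathcal M)$. If $z^*$ is regular, then $\rho(z^t)=O(1/\pi^t)$.*

*Proof.* On $\mathcal F$, the penalty term is the sum of the SVM duality gaps:
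$$\Delta=\sum_k\big((\alpha^k)^\top Q^k\alpha^k-\mathbf 1^\top\alpha^k+C\,\mathbf 1^\top\bar v^k\big).$$
For fixed $p$, problem $(\mathcal P_\pi)$ is therefore convex with affine constraints. An $\epsilon$-KKT point consequently satisfies $f(z)+\pi\Delta(z)\le f(\hat z)+\epsilon\|z-\hat z\|$, and so
$$\pi\Delta(z)\le(\|\nabla f\|+\epsilon)\,\|z-\hat z\|.$$
The right-hand side is bounded along the sequence, which gives $\Delta(z^*)=0$. If $z^*$ is regular, it is $O(\sqrt{\Delta})$ by Lemma 3.1. Hence $\rho\le\sqrt\Delta=O(1/\pi)$. ∎

Feasibility of the limit is an assumption in [16, Theorem 3.1], and can fail for general MPCCs [16, Example 3.3].

### 3.2 Constraint qualifications for generic data

Identify a symmetric matrix with unit diagonal with its $N=n(n-1)/2$ entries above the diagonal. When $d$ is small, Gaussian kernel matrices fill only a thin subset of $\mathbb R^N$. To show that they nevertheless behave generically, we use the following theorem of Ax [2].

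> If $g_1,\dots,g_m$, $m\ge1$, are analytic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(g_1,\dots,g_m,e^{g_1},\dots,e^{g_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

**Lemma 3.3.** *Let $n\ge3$, $d\ge1$, and let $W\subset\mathbb R^N$ be a semialgebraic $C^1$ submanifold. For almost every $X=(x_1,\dots,x_n)$, the curve $\gamma\mapsto\Phi(\gamma)$, $\gamma>0$, is transverse to $W$.*

*Proof.* We may assume that $\dim W\le N-1$. The pairs $(X,\gamma)$ at which transversality fails form a semianalytic set, hence a countable union of analytic submanifolds [3]. Suppose that its projection to the $X$-space is not null. By Sard's theorem, the set contains the graph of an analytic function $\gamma(X)$ over an open set $O$.

The polynomials $D_{ij}(X):=\|x_i-x_j\|^2$, $i<j$, are linearly independent, as their cross terms show. Avoiding countably many null sets, we can choose a line $X(t)$ with $X(0)\in O$ such that, writing $D(t)=D(X(t))$:

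- (a) $q^\top D(0)\ne0$ for all nonzero $q\in\mathbb Q^N$;
- (b) $q^\top D(t)/\tilde q^\top D(t)$ is nonconstant for all linearly independent $q,\tilde q\in\mathbb Q^N$.

For small $t$, put $g(t)=-\gamma(X(t))D(t)$ and $\Phi(t)=e^{g(t)}\in W$, entrywise. Let $\mathcal L$ be the space of $q\in\mathbb Q^N$ for which $q^\top g$ is constant. By (a) and (b), $\dim\mathcal L\le1$. Let $\delta\le\dim W\le N-1$ be the transcendence degree of the field $\mathbb C(\Phi)$ generated by the entries of $\Phi(t)$.

If $\mathcal L=0$, Ax's theorem shows that $\mathbb C(t,\gamma,\Phi)$ has transcendence degree at least $N+1$. Thus $\delta=N-1$, and $t$ is transcendental over $\mathbb C(\Phi)$. If $\dim\mathcal L=1$, then $\gamma$ is rational in $t$. In this case $\mathbb C(t,\Phi)$ has transcendence degree at least $N$, and again $\delta=N-1$.

In both cases, $W$ is a hypersurface, and the polynomials vanishing on $\Phi(t)$ are the multiples of one irreducible polynomial $P$. Some nonzero polynomial $P^mS$, with $P\nmid S$, vanishes on $W$. Apart from isolated values of $t$, we have $S(\Phi(t))\ne0$, so $P$ vanishes on $W$ near $\Phi(t)$. Failure of transversality means that the vector $(D_{ij}\Phi_{ij})$ is tangent to $W$. Every multiple $\tilde P$ of $P$ therefore satisfies
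$$\sum_{i<j}D_{ij}(t)\,\Phi_{ij}(t)\,\partial_{ij}\tilde P(\Phi(t))=0 .\tag{3.1}$$

Suppose that $\mathcal L$ contains an integer vector $q\ne0$, with $q^\top g=c$. Applying (3.1) to the binomial $\Phi^{q^+}-e^c\Phi^{q^-}$ gives $q^\top D(t)=0$, contrary to (a).

Suppose instead that $\mathcal L=0$. Then (3.1), with $\tilde P=P$, is a polynomial equation for $t$ over $\mathbb C(\Phi)$, so its coefficients vanish. Hence $\sum D_{ij}(0)\Phi_{ij}\partial_{ij}P$ is a multiple of $P$, and a scalar multiple by comparison of degrees. This differential operator multiplies the monomial $\Phi^q$ by $q^\top D(0)$, and these numbers are distinct by (a). Thus $P$ is a monomial, which cannot vanish at the positive vector $\Phi(t)$. ∎

Call a feasible point *noisy* if every fold contains an index $j$ with $r_j^k<0$ for all $k=1,\dots,K$.

**Theorem 3.4.** *Fix $d\ge1$, the labels and the folds. For almost every choice of inputs, the following holds at every regular point $z^*$ if $K=2$, and at every noisy regular point $z^*$ if $K\ge3$.*

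1. *(i) There are at most two ties, and the MPCC-LICQ holds.*
2. *(ii) There are a neighbourhood of $z^*$ and a number $\pi_0$ such that, for $\pi\ge\pi_0$, every local minimiser of $(\mathcal P_\pi)$ in this neighbourhood is feasible for $(\mathcal M)$.*

*Proof.* We first show that, for any data, the tie functions at such a point have independent differentials with respect to $\Phi\in\mathbb R^N$. Suppose that $\sum c_{ki}\,\mathrm de_i^k=0$, and put $\omega^k=\sum_ic_{ki}\omega^{k,i}$. By Lemma 2.1(i), the matrix on the left of
$$\sum_k\big(\omega^k(\beta^k)^\top+\beta^k(\omega^k)^\top\big)=0\tag{3.2}$$
is diagonal. Its row sums vanish, so (3.2) holds. As $c_{ki}=\omega_i^k$, it suffices to show that every $\omega^k$ is zero.

At a noisy point, take $j\in V_l$ as in the definition. Then $\omega_j^k=0$ for all $k$, $\beta_j^l=0$, and $\beta_j^k=y_jC$ for $k\ne l$. Row $j$ of (3.2) gives $\sum_{k\ne l}\omega^k=0$. This holds for every $l$, so all $\omega^k$ vanish.

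If $K=2$, then $\beta^1$ and $\beta^2$ are nonzero and have disjoint supports. Read (3.2) as an identity between products of linear forms. Unless $\omega^1=\omega^2=0$, unique factorisation makes $\omega^1$ a nonzero multiple of $\beta^2$, and $\omega^2$ a nonzero multiple of $\beta^1$. Each classifier then has zero residual at the support vectors of the other. Both therefore solve the SVM problem on the union of the two supports, which contradicts uniqueness of its dual solution.

Now fix one of the finitely many patterns of free indices, indices at the upper bound and ties. Let $Z$ be the semialgebraic manifold of pairs $(\Phi,C)$, with $\Phi$ positive definite, at which the tie functions vanish and have independent differentials. By cylindrical $C^1$ cell decomposition [15, Chapter 7], $Z$ is a finite union of graphs and bands over semialgebraic $C^1$ submanifolds $W\subset\mathbb R^N$.

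For almost all inputs, Lemma 3.3 makes $\Phi(\gamma)$ transverse to all these $W$. The map $p\mapsto(\Phi(\gamma),C)$ is then transverse to each cell, and hence to $Z$. Thus the vectors $\nabla_pe_i^k\in\mathbb R^2$ are independent, and (i) follows from Lemma 2.1(iii).

Part (ii) is the usual second-order argument; cf. [7]. By (i), the active constraint functions form part of a smooth coordinate system at $z^*$. In these coordinates,
$$\Delta=\sum_{\text{biactive}}G_iH_i+\sum_jb_jB_j,$$
where $b_j$ is the vanishing member of a non-biactive pair and $B_j(z^*)>0$. Near $z^*$, we have $\partial\Delta/\partial b_j\ge B_j(z^*)/2$. A local minimiser therefore has $b=0$ when $\pi$ is large. If it had $G_i,H_i>0$ for a pair that is biactive at $z^*$, the second derivative of the objective along $\partial_{G_i}-\partial_{H_i}$ would be $O(1)-2\pi<0$. This is impossible. ∎

Recall that [16, Proposition 4.4] shows the failure of the tightened qualification MPCC-MFCQ-T, and hence of the MPCC-LICQ, at points with more than two biactive pairs. For almost all data, none of the points covered by Theorem 3.4 is of this kind.

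## 4 Stable counterexamples

We now show that, for $K\ge3$, Theorem 3.4 does not extend to all regular points.

**Theorem 4.1.** *There is an integer $\bar n_0$ with the following property. For every $K\ge3$, $d\ge1$ and $\bar n\ge\bar n_0$, each statement below holds for some labelling of $K$ folds of size $\bar n$, and for all inputs in some nonempty open subset of $(\mathbb R^d)^{K\bar n}$.*

1. *(i) Problem $(\mathcal M)$ has a regular strict local minimiser $z^*$ that is not S-stationary. It is a limit of local minimisers of $(\mathcal P_\pi)$ as $\pi\to\infty$. There are $c_0,\epsilon_0,\pi_0>0$ and a neighbourhood of $z^*$ in which every $\epsilon_0$-KKT point $z$ of $(\mathcal P_\pi)$, $\pi\ge\pi_0$, satisfies $\rho(z)\ge c_0/\pi$.*
2. *(ii) Problem $(\mathcal M)$ has a regular point $z^*$ from which a smooth feasible arc descends with negative initial slope. Nevertheless, $z^*$ is a limit of local minimisers of $(\mathcal P_\pi)$ as $\pi\to\infty$, and of $(\mathcal R_\tau)$ as $\tau\downarrow0$.*

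The proof occupies the next three subsections. Multiplying $f$ by a positive constant only rescales $\pi$, so we take $f=\sum_i\zeta_i$.

### 4.1 Crossings

**Definition 4.2.** Let $1\in V_1$, $2\in V_2$ and $y_1=y_2=1$. A regular point $z^*$ with minimal slacks $\zeta$ is a *crossing* if:

- (a) all experiments $k\ne3$ have the same coefficients and bias, and their support vectors lie in $V_3$;
- (b) the ties are exactly $(k,1)$ and $(k,2)$ for $k\ne3$;
- (c) $\nabla_pe_1$ and $\nabla_pe_2$ are independent, and $m_{12}>0$, where $m_{ij}:=(\omega^i)^\top\Phi\omega^j$.

In (c), we omit the superscript $k\ne3$, since by (a) the functions $e_i^k$ and the vectors $\omega^{k,i}$ do not depend on it. This is the central point: the $2(K-1)$ ties impose only two equations on $p$.

The $2\times2$ matrix $m$ is positive definite. Define analytic functions of $p$ by
$$a_i:=-\frac{e_i}{\sqrt{m_{ii}}},\qquad w_i:=\sqrt{m_{ii}},\qquad\kappa:=\frac{m_{12}}{w_1w_2}\in(0,1).$$
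By (c), we may use $a=(a_1,a_2)$ in place of $p$, with $a=0$ at $z^*$. Experiment 3 has no ties, so its validation loss is an analytic function $\ell(a)$ near zero. Put $c:=-\nabla\ell(0)$. We call $(\kappa(0),w(0),c)$ the *type* of the crossing.

These definitions make sense for any analytic family of positive definite matrices $\Phi(\gamma)$.

**Lemma 4.3.** *A crossing persists under $C^1$-small perturbations of the family $\Phi(\gamma)$ near $\gamma^*$, and its type varies continuously.*

*Proof.* By the implicit function theorem, the perturbed equations $e_1=e_2=0$ have a solution near $p^*$. Solve (2.1) there with the same index sets. All remaining requirements for a crossing are strict inequalities or open conditions. ∎

We next describe the model near a crossing. Let $b$ collect the vanishing members of the non-biactive pairs at $z^*$. On the set defined by the equality constraints, we use as coordinates $a$, $\zeta$, $b$ and the biactive $\alpha$'s. These prescribe $\alpha_i^k$ at each non-free training index, $r_i^k$ at each free index, and at least one of $v_i^k,\bar v_i^k$ at each training index. The nonsingular matrix of (2.1) then determines the rest. For fixed $a$, this change of coordinates is affine.

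From now on, $(k,l)$ ranges over $(1,2)$ and $(2,1)$. Example $k$ is a training point of experiment $l$, and we put $s_k:=w_k\alpha_k^l$. For $b=0$ and minimal $\zeta$, Lemma 2.1(ii) gives the exact formulas
$$f=\ell(a)+\sum_{(k,l)}w_l(a_l-\kappa s_k)^+,\qquad v_k^l=w_k(s_k-a_k),\qquad \alpha_k^lv_k^l=s_k(s_k-a_k).\tag{4.1}$$
Each of the experiments $4,\dots,K$ has zero validation loss near $z^*$. Its two biactive $\alpha$'s form a vector $\sigma$, with partners $v=m\sigma+e$.

**Lemma 4.4.** *For large $\pi$ and $\epsilon\le1$, every $\epsilon$-KKT point of $(\mathcal P_\pi)$ sufficiently near a crossing has $b=0$. The same holds for $(\mathcal P_\pi)$ with the hyperparameters fixed.*

*Proof.* Suppose that $b_j>0$. Keeping $a$ fixed, decrease $b_j$ at unit rate. Increase all biactive $\alpha$'s at a sufficiently large constant rate, and all $\zeta_i$ at a still larger constant rate. Since the entries of $m$ are positive, the biactive $v$'s increase, so the direction is feasible.

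Along it, the derivative of $f$ is bounded. The derivative of $\Delta$ tends to $-B_j(z^*)<0$ as $z\to z^*$, where $B_j$ is the partner of $b_j$. For large $\pi$, this contradicts the $\epsilon$-KKT conditions. ∎

### 4.2 Behaviour of penalisation and relaxation

Denote by $\operatorname{val}\mathcal P_\pi(a)$ and $\operatorname{val}\mathcal R_\tau(a)$ the optimal values with the hyperparameters fixed. For small $a$ and large $\pi$, a minimiser of the first problem has $\Delta=O(1/\pi)$. It is near $z^*$ by Lemma 3.1, and has $b=0$ by Lemma 4.4. Hence
$$\operatorname{val}\mathcal P_\pi(a)=\ell(a)+\sum_{(k,l)}\min_{s\ge a_k^+}\big\{w_l(a_l-\kappa s)^++\pi s(s-a_k)\big\}.\tag{4.2}$$

For small $a$ and $\tau$, Lemma 3.1 similarly shows that feasible points of $(\mathcal R_\tau)$ have $b=O(\tau)$. Thus $s_k(s_k-a_k+O(\tau))\le\tau$, and the formula for $f$ in (4.1) holds up to $O(\tau)$. This formula is non-increasing in $s_k$, and the choice $b=0$, $s_k(s_k-a_k)=\tau$ is feasible. Therefore
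$$\operatorname{val}\mathcal R_\tau(a)=\ell(a)+\sum_{(k,l)}w_l\Big(a_l-\frac\kappa2\big(a_k+\sqrt{a_k^2+4\tau}\big)\Big)^++O(\tau).\tag{4.3}$$

We shall obtain local minimisers by the following *disc argument*. Take closed discs in the $a$-plane that shrink to the origin as $\pi\to\infty$ or $\tau\downarrow0$. Suppose that the optimal value on each boundary circle exceeds that at the centre. Minimise the subproblem over all points with $a$ in the disc. By Lemma 3.1, the relevant sublevel sets are compact and the minimisers converge to $z^*$. Their $a$-components lie inside the discs, so they are local minimisers of the unrestricted subproblems.

In the next two statements, $\kappa$ and $w$ denote values at $a=0$.

**Proposition 4.5.** *A crossing with $0<c_1,c_2<(1-\kappa)\min(w_1,w_2)$ has all the properties in Theorem 4.1(i).*

*Proof.* Feasible points near $z^*$ have $b=0$ and $s_k=a_k^+$. With minimal slacks, their objective is $f(z^*)+f_0(a)+o(\|a\|)$, where
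$$f_0(a):=\sum_{(k,l)}w_l(a_l-\kappa a_k^+)^+-c^\top a.$$
Put $\bar\mu_k=(c_k+\kappa c_l)/(1-\kappa^2)$. Then $0<\bar\mu_k<w_k$ and $\bar\mu_k-\kappa\bar\mu_l=c_k$. The inequality $(a_l-\kappa a_k^+)^+\ge a_l^+-\kappa a_k^+$ gives
$$f_0(a)\ge\sum_{(k,l)}(w_l-\bar\mu_l)(a_l-\kappa a_k^+)^++c_1a_1^-+c_2a_2^- .$$
The right-hand side vanishes only if $0\le a_1\le\kappa a_2$ and $0\le a_2\le\kappa a_1$, that is, if $a=0$. By homogeneity, $f_0(a)\ge\delta\|a\|$ for some $\delta>0$. Thus $z^*$ is a strict local minimiser.

Since $s(s-a_k)\ge(s-a_k^+)^2$ for $s\geq a_k^+$, the value (4.2) is at most $O(1/\pi)$ below the feasible value. The disc argument applies to the discs $\|a\|\le\pi^{-1/2}$.

Now let $z$ be an $\epsilon$-KKT point near $z^*$, with $\pi$ large. By Lemma 4.4, we can restrict the Lagrangian to $b=0$. We write $\approx$ and $\lesssim$ for relations whose errors tend to zero with $\|z-z^*\|+\epsilon$, uniformly in $\pi$.

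Consider first one of the experiments $4,\dots,K$. Let $\nu,\xi\ge0$ be the multipliers of $\sigma\ge0$ and $v\ge0$, and put $\eta=\pi\sigma-\xi$ and $\eta'=\pi v-\nu$. Complementary slackness gives
$$\eta^\top\eta'=\pi^2\sigma^\top v+\xi^\top\nu\ge0.\tag{4.4}$$
Stationarity in $\sigma$ gives $\eta'+m\eta\approx0$. As $m$ is positive definite, $\eta\approx0$. The contribution $\eta^\top\partial_av$ of this experiment to stationarity in $a$ is therefore negligible.

For the pair $(s_k,s_k-a_k)$, define likewise $\eta_k=\pi s_k-\xi_k$ and $\eta_k'=\pi(s_k-a_k)-\nu_k$. As in (4.4), $\eta_k\eta_k'\ge0$. Let $\mu_l/w_l$ be the multiplier of $\zeta_l\ge w_l(a_l-\kappa s_k)$. The multiplier of $\zeta_l\ge0$ is then approximately $1-\mu_l/w_l$, so $\mu$ is bounded. Stationarity in $s_k$ and $a_k$ reads
$$\eta_k+\eta_k'\approx\kappa\mu_l,\qquad\mu_k\approx c_k+\eta_k .$$
The first relation gives $0\lesssim\eta_k\lesssim\kappa\mu_l$. The second then gives
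$$c_k\lesssim\mu_k\lesssim\frac{\max(c_1,c_2)}{1-\kappa}<\min(w_1,w_2).$$

Both validation multipliers of example $l$ are thus positive. Hence $a_l=\kappa(a)s_k\ge0$, and
$$2\pi s_k\ge\pi(2s_k-a_k)\ge\eta_k+\eta_k'\gtrsim\kappa c_l .$$
It follows that
$$\pi\sum_k\min(s_k,s_k-a_k)=\pi(1-\kappa(a))(s_1+s_2)\gtrsim\tfrac12\kappa(1-\kappa)(c_1+c_2).$$
By (4.1), this proves $\rho(z)\ge c_0/\pi$. In particular, $z^*$ is not a KKT point of $(\mathcal P_\pi)$ for large $\pi$, so it is not S-stationary. ∎

**Proposition 4.6.** *Consider a type with $w_1=w_2=\bar w$, $c_1=c_2=\bar c$ and*
$$(1-\kappa)\bar w<\bar c<\frac{2(1-\kappa)}{2-\kappa}\,\bar w .\tag{4.5}$$
*Every crossing whose type is sufficiently close to it has all the properties in Theorem 4.1(ii).*

*Proof.* We start with the stated type itself. Along the feasible arc $a=s=(t,t)$, $t\ge0$, the initial slope of $f$ is $2((1-\kappa)\bar w-\bar c)<0$. In experiments $4,\dots,K$, this arc has $\sigma_i=t/((1+\kappa)w_i)$, so it is smooth.

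Put $\mu:=(2-\kappa)\bar c/(2(1-\kappa))$, which lies in $(0,\bar w)$ by (4.5). By (4.2), the functions $\pi[\operatorname{val}\mathcal P_\pi(A/\pi)-f(z^*)]$ converge locally uniformly to
$$-c^\top A+\sum_{(k,l)}\min_{S\ge A_k^+}\big\{w_l(A_l-\kappa S)^++S(S-A_k)\big\}.\tag{4.6}$$
Consider the point $A_1=A_2=\kappa^2\bar c/(2(1-\kappa))$. At $S=A_l/\kappa>A_k$, the derivative of $S(S-A_k)$ equals $\kappa\mu\in(0,\kappa\bar w)$. The inner minimum is therefore attained at $S=A_l/\kappa$, both here and nearby. Thus (4.6) locally equals
$$\frac{A_1^2+A_2^2-2\kappa A_1A_2}{\kappa^2}-\bar c\,(A_1+A_2).$$
This quadratic is strictly convex and is stationary at the chosen point.

Next, put $S(t):=(t+\sqrt{t^2+4})/2$. By (4.3), the functions $\tau^{-1/2}[\operatorname{val}\mathcal R_\tau(\sqrt\tau A)-f(z^*)]$ converge locally uniformly to
$$-c^\top A+\sum_{(k,l)}w_lU_l^+,\qquad U_l:=A_l-\kappa S(A_k).\tag{4.7}$$
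At $A_1=A_2=\kappa/\sqrt{1-\kappa}$, we have $U=0$ and $S'=1/(2-\kappa)$. As $\kappa S'<1$, the functions $U_1,U_2$ are local coordinates. Up to a constant, (4.7) equals
$$\sum_l(\bar wU_l^+-\mu U_l)+o(\|U\|),$$
which has a strict local minimum at $U=0$.

For each of (4.6) and (4.7), there is thus a disc on whose boundary the function exceeds its value at the centre. These strict inequalities, and the negative slope found above, persist for nearby types. The disc argument completes the proof. ∎

### 4.3 Construction of the data

*Proof of Theorem 4.1.* We work on a line, with $C=3/4$ and $\gamma=1$. The data form eight clusters, each described in its own coordinate. At first, we set all kernel entries between different clusters to zero. We construct a classifier $\psi$ for the experiments $k\ne3$, and a classifier $\chi$ for experiment 3, both with zero bias.

*Pairs.* Take two points at $\pm\delta$ with the same label $y$, and put $q=e^{-\delta^2}$. With zero bias, their training conditions give
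$$\alpha=\min\Big(\frac34,\frac1{1+q^4}\Big),\qquad y\psi(x)=2\alpha q\,e^{-x^2}\cosh(2\delta x).$$
We use three values of $q$.

| $q$ | $\alpha$ | $y\psi(0)$ | $y\psi(\pm\delta)$ |
|---|---|---|---|
| $3/4$ | $C$ | $9/8$ | $1011/1024$ |
| $2/3$ | $C$ | $1$ | $97/108$ |
| $4/5$ | $625/881$ (free) | $1000/881$ | $1$ |

Call a pair with $q=4/5$ a *host*. Near its centre, $y\psi>1$.

*Support vectors of $\psi$.* Place the following points in $V_3$.

- Cluster I: a positive pair with $q=3/4$.
- Cluster II: a positive pair with $q=2/3$.
- Cluster III: a positive host.
- Cluster IV: three hosts centred at $-R,0,R$, with labels $+,-,-$.
- Clusters I′–IV′: copies of these with all labels reversed.

Fix $R$ so large that the six points of cluster IV remain free and $y\psi>1$ near its three centres. The reversed copies ensure that $\sum y_i\alpha_i=0$. The bias of $\psi$ is therefore zero for all nearby $p$.

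*Support vectors of $\chi$.* By the table, cluster I contains a point $x_1\in(0,\delta)$ with $\psi(x_1)=1$. Put it in $V_1$ with label $+$. Put the centre $x_2=0$ of cluster II in $V_2$ with label $+$. Add the following points to $V_1$:

- negative points at $0$ in cluster IV and at $-R$ in cluster IV′;
- a positive pair at $\pm\delta_0$ in cluster III, and a negative pair at $\pm\delta_0$ in cluster III′.

For small $\delta_0$, these last six points satisfy $y\psi>1$.

In experiment 3, the four single points have $\alpha=C$ and $y\chi=3/4$, while the two pairs are free. The labels balance, so $\chi$ also has zero bias for nearby $p$. For small $\delta_0$, we have
$$\chi(0)=\frac{2e^{-\delta_0^2}}{1+e^{-4\delta_0^2}}>1$$
in cluster III, and $|\chi|$ is close to $4/5$ at the host points of III and III′. In all other clusters, $|\chi|\le3/4$. Thus experiment 3 has no ties, and conditions (a) and (b) of Definition 4.2 hold.

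*Condition (c).* In clusters I and II, we have $\psi(x)=2Ce^{-\gamma(x^2+\delta^2)}\cosh(2\gamma\delta x)$. At a point where $\psi(x)=1$, with $\theta=2\delta x$, this gives
$$\nabla_p\psi(x)=\big(1/C,\ -\log(2C)+\theta\tanh\theta-\log\cosh\theta\big).$$
The second component is strictly increasing in $\theta\ge0$. Since $\theta>0$ at $x_1$ and $\theta=0$ at $x_2$, the two gradients are independent.

The free set $F$ of $\psi$ does not meet clusters I and II. Hence both $\omega^1$ and $\omega^2$ equal $-\Phi_{FF}^{-1}\mathbf 1/(\mathbf 1^\top\Phi_{FF}^{-1}\mathbf 1)$ on $F$, and
$$m_{12}=\frac1{\mathbf 1^\top\Phi_{FF}^{-1}\mathbf 1}>0,\qquad m_{11}=m_{22}=1+m_{12}.$$
We have obtained a crossing with $w_1=w_2$.

*Adjusting $c$.* Let $x$ lie in a small interval around $R$. In cluster IV, we may add to $V_3$ a negative point at $x$ or a positive point at $-x$. Such points satisfy $y\psi>1$. They create no ties and leave $\psi,\chi,a,w$ and $\kappa$ unchanged. They add $1\mp Ce^{-\gamma x^2}$ to $\ell$, and hence add $\mp g(x)$ to $\nabla_p\ell$, where
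$$g(x):=e^{-x^2}(1,-Cx^2).$$

The derivatives $g'(x)=-2xe^{-x^2}(1,C(1-x^2))$ at distinct positive points are independent. The sums $g(x)+g(\tilde x)$ therefore cover a nonempty open set, and the additive group generated by the $g(x)$ is $\mathbb R^2$. Finitely many added points can consequently give $c$ any prescribed value.

For part (i), choose $c$ as in Proposition 4.5. For part (ii), choose it as in (4.5), which describes a nonempty interval. Move repeated points slightly to make them distinct. The hypothesis of the relevant proposition still holds.

*Completing the data.* The number of points used so far does not depend on $K$ or $d$. Let $\bar n_0$ be the larger of the two totals. Fill every fold up to size $\bar n$ with distinct positive points near the centre of cluster III. There both $\psi$ and $\chi$ exceed one, so the crossing and its type are unchanged.

Finally, translate the eight clusters by $L,2L,\dots,8L$ along a line in $\mathbb R^d$. As $L\to\infty$, the kernel entries between clusters tend to zero in $C^1$ near $\gamma=1$. By Lemma 4.3, the actual Gaussian kernel has a crossing of the required type for large $L$. By the same lemma, so do all nearby inputs in $(\mathbb R^d)^{K\bar n}$. Propositions 4.5 and 4.6 now apply. ∎

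Theorem 4.1 limits the possible improvements of [16, Theorems 3.1 and 3.4] on the SVM model. All hypotheses of [16, Proposition 4.2] hold in our examples. In part (i), the limit is not S-stationary, so the decay assumption fails along every run of either method that converges to it. Together with Proposition 3.2, this part also shows that a penalisation run converging to $z^*$ has violation of exact order $1/\pi$. Reaching a tolerance $\epsilon_{\rm exit}$ then takes a penalty parameter of order $1/\epsilon_{\rm exit}$.

Part (ii) shows that solving the subproblems to local optimality does not ensure a locally optimal limit. Failures of this kind are known for general MPCCs; see [4] for an augmented Lagrangian example, and [1] for the generic behaviour of KKT reformulations when all problem functions may be perturbed. Here the failure occurs inside the SVM model and survives every small change of the inputs. In particular, both phenomena have positive probability for independent samples whenever both classes occur with everywhere positive densities.

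For $K\ge4$, a crossing has $2K-4>2$ biactive pairs. By [16, Proposition 4.4], the MPCC-MFCQ-T then fails on an open set of data, while the MPCC-MFCQ-C holds.

## 5 Conclusion

For the SVM tuning model, limits of penalisation are feasible, and the violation is $O(1/\pi)$ at regular limits. For almost all data, a finite penalty makes local minimisers feasible near noisy regular points, and near all regular points when $K=2$. For $K\ge3$, overlapping training sets produce open sets of data on which the rate $1/\pi$ is attained, and others on which local minimisers of both methods converge to a point that is not locally optimal.

Our examples concern local solutions, and we have not estimated how often they arise. It remains open whether they can be made globally optimal, and which other stable degeneracies occur at regular points that are not noisy.
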